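# Causal Meta-Tomography: Recovering the Joint Law of Potential Outcomes From Trial-Level Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** An A/B test reveals the distribution of a metric in each arm, but not the distribution of its effects on individual users. We show that many tests on one population reveal this too, provided the user-by-trial matrix of effects has low rank. No user is observed twice, there are no covariates, and both factors of the matrix are unknown. For a generic population of rank $r$, the first $r+1$ moments of the metric in

$$K_r=\binom{2r+2}{r+1}-r^2-r-1$$

generic trials identify all joint moments of the potential outcomes up to order $r+1$. This count is sharp to within one trial. Access to raw data lowers it by at most a fraction of about $1/(2r+4)$. As trials accumulate, the rank and the entire joint law are identified. We then study the average mediator dose-response function without any form of sequential ignorability. We give a checkable condition under which it is identified, and prove nonidentification for smooth populations that violate the condition. We also construct a $\sqrt K$-consistent estimator from $K$ trials of bounded size.

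## 1 Introduction

Online platforms run hundreds of experiments on the same population and record the same metrics in each. Wang, Yin, Li and Hong (2020) proposed using this archive to learn how a business outcome responds to a metric that cannot be set directly, such as the quality of a search ranking. Their causal meta-mediation analysis (CMMA) regresses the average treatment effect (ATE) on the outcome $Y$ against the ATEs on powers of the mediator $M$. The coefficients estimate the average dose-response function (DRF).

Averages over arms conceal who was moved. A small gain in $M$ may be shared by everybody, or it may be the balance of large gains and losses. If users also differ in how their spending responds to $M$, these two cases have different consequences for $Y$. CMMA sets this aside through *relaxed sequential ignorability*, which makes a user's response curve independent of that user's mediator. Examining who was moved requires the joint law of the potential mediators, and a single randomized trial does not identify that law.

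We show that an archive of trials can identify it. Suppose each user has a few unobserved sensitivities, and each treatment acts on them in unobserved proportions. The population is then a probability distribution in a space of moderate dimension. Each arm shows a one-dimensional projection of it, taken in an unknown direction. The moments that CMMA uses as regressors turn out to lie on an algebraic hypersurface, and this hypersurface determines the directions.

Our contributions are as follows.

1. **The joint law.** Among all ways of linking the arms at the individual level, the true one has minimum rank. Once there are $K_r$ trials, every minimum-rank linking has the true joint moments up to order $r+1$ (Theorem 1). With unlimited trials the whole law is identified, with no prior bound on the rank (Corollary 1).
2. **The number of trials.** With $K_r-2$ trials these moments do not identify even the covariance matrix of individual effects. Nearly the same lower bound holds for raw data (Theorem 2). In both cases the required number of trials is $(1+o(1))4^{r+1}/\sqrt{\pi r}$.
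3. **The DRF under arbitrary heterogeneity.** The average direct and indirect effects of every trial are identified. The average DRF is identified when a certain identified covariance matrix is singular. For populations with a smooth density, only its leading coefficient is (Theorem 3).
4. **Estimation from small trials.** We obtain the parametric rate in the number of trials, even though no single trial is estimated consistently (Theorem 4).

## 2 Literature Review

### 2.1 Mediation and Meta-Analysis

CMMA allows direct effects if they are unrelated to effects on the mediator, given trial characteristics. Similar conditions appear in Kolesár et al. (2015) and Bowden et al. (2015). Later work treats weak experiments. Bibaut et al. (2024) estimate the covariance of ATEs across trials. Van der Laan, Kallus and Bibaut (2025) give inference for functionals of a nonparametric DRF, assuming exclusion and an additive structural error. None of these recovers the distribution of effects within a trial.

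### 2.2 Joint Distribution of Potential Outcomes

Marginal distributions alone give only bounds (Heckman, Smith and Clements 1997; Fan and Park 2010). Point identification has been obtained from rank invariance and its relaxations (Liang 2026), and from known restrictions on the support (Koch and Imai 2026). Factor models have also been used, with several measurements on each unit (Carneiro, Hansen and Heckman 2003; Agarwal, Shah and Shen 2020).

The closest causal result is that of Wu and Mao (2025). They repeat one treatment in several populations, and assume a common transition law between categorical potential outcomes. We consider different treatments in one population. Our support restriction is an unknown subspace, which must be learned from one scalar measurement per unit.

### 2.3 Random Coefficients and Tomography

With known directions, our first stage is a random-coefficient regression (Beran and Hall 1992). The idea of recovering unknown directions from the moments of projections is due to Goncharov (1988) and Basu and Bresler (2000). The latter proved uniqueness in the plane and is our closest mathematical predecessor. Panaretos (2009) and Balanov, Bendory and Edidin (2026) work with uniformly distributed directions. We treat one-dimensional projections in every dimension, assume no particular law for the directions, and obtain nearly matching bounds on their number.

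Once the directions are recovered, Theorem 3 adapts three arguments developed for observed instruments. These are Masten's (2018) identification of a random slope, the polynomial control-function argument of Florens et al. (2008), and the nonidentification of the mean intercept in Hoderlein, Holzmann and Meister (2017).

## 3 Conceptual Framework

There are $K$ trials with a common control condition. Arm $0$ is the control, and arm $k\ge1$ is the treatment arm of trial $k$.

**Definition 1.** The potential mediator and potential outcome of unit $i$ in arm $k$ are

$$M_{ik}=M_i^*+\tau_{ik},\qquad Y_{ik}(m)=\mu_i(m)+\gamma_{ik}+Y_i^*,\qquad \mu_i(m)=\sum_{p=1}^P\beta_{ip}m^p,$$

with $\tau_{i0}=\gamma_{i0}=0$. A unit in arm $k$ reveals $M_{ik}$ and $Y_{ik}=Y_{ik}(M_{ik})$.

This is the model of Wang et al. with constant trial fixed effects. The type $\omega_i$ collects all characteristics of unit $i$, including $M_i^*$, $Y_i^*$ and $\beta_i$. Its components may depend on one another arbitrarily. The average DRF has coefficients $\bar\beta_p=\mathbb E\beta_{ip}$.

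Write $\mathbb E_k$ for the expectation over units with trial $k$ held fixed. The summary statistics are

$$m_{pk}=\mathbb E_k[M_{ik}^p],\qquad y_{jk}=\mathbb E_k[Y_{ik}M_{ik}^j].$$

The regressors of CMMA are the differences $m_{pk}-m_{p0}$.

*Remark.* Theorems 1 and 2 do not involve $Y$, so $M$ can be any outcome of interest there. Additive trial fixed effects in $M$ can be removed by subtracting each trial's control mean.

## 4 Identification

### 4.1 Random Assignment

**Assumption 1.** Given the trials, units are independent and identically distributed, and each is assigned at random to one arm. The law of $\omega_i$ does not depend on the trials.

### 4.2 Low-Rank Effects

**Assumption 2.** We have $\tau_{ik}=u_i^\top w_k$, where $u_i\in\mathbb R^r$ is part of $\omega_i$, $w_k\in\mathbb R^r$, and $w_0=0$. The vector $a_i=(M_i^*,u_i)$ has finite moments of order $r+1$.

We call the law of $a_i$ the *population* and $w_k$ the *loading* of trial $k$. Neither is known. A treatment may help some users, harm others and reorder them.

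An important special case is the *two-way model*, in which $u_i^\top e=1$ for some fixed $e$. Each effect is then a trial main effect plus $r-1$ user-by-trial interactions.

*Remark.* Noise $\varepsilon_{ik}$ may be added to the mediator if the law of $(M_i^*+\varepsilon_{ik},u_i)$ is the same in every arm. Theorem 1 and Corollary 1 then apply with this noisy baseline, and describe the systematic effects $u_i^\top w_k$.

### 4.3 Regularity Condition

Define

$$f_p(w)=\mathbb E(M_i^*+u_i^\top w)^p,\qquad f=(f_1,\dots,f_{r+1}).$$

Then $m_{pk}=f_p(w_k)$. Up to multinomial factors, the coefficients of $f_p$ are the moments of $a_i$ of order $p$. Let $\tilde f_p(z_0,w)=z_0^pf_p(w/z_0)$ be the homogenization, so that $\tilde f_p(0,w)=\mathbb E(u_i^\top w)^p$.

**Assumption 3.** The population is *regular*, meaning that:

- **(R1)** The only solution of $\tilde f(0,w)=0$ in $\mathbb C^r$ is $w=0$.
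- **(R2)** The only solution of $f(w)=f(0)$ in $\mathbb C^r$ is $w=0$, and $Df(0)$ has rank $r$.
- **(R3)** The matrix $\partial_w\tilde f$ has rank $r$ outside a subset of $\mathbb C^{r+1}$ of codimension at least two.

Condition (R3) is used only for estimation. All three conditions hold generically.

**Proposition 1.** The moment vectors of irregular populations lie in a proper algebraic set. The same holds within the two-way model.

### 4.4 Identification of the Joint Law

Define the *rank* of a random vector $(M_0',\dots,M_K')$ as the dimension of the linear span of the random variables $M_k'-M_0'$.

**Theorem 1.** Let Assumptions 1–3 hold and let $K\ge K_r$. For almost every $(w_1,\dots,w_K)$ the following is true. Every random vector $(M_0',\dots,M_K')$ of rank at most $r$ that satisfies

$$\mathbb E (M_k')^p=m_{pk}\qquad(0\le k\le K,\ 1\le p\le r+1)$$

has rank exactly $r$, and has the same joint moments as $(M_{i0},\dots,M_{iK})$ up to order $r+1$.

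If the marginal moments are finite and agree up to a higher order $q$, and $K+1\ge\binom{q+r}{r}$, then the joint moments agree up to order $q$.

The competing vector is not required to be regular or generic. In particular, the theorem identifies the variance of individual effects in each trial, their covariance with the baseline, and the covariance between the effects of two treatments that no user received together.

The proof is in Appendices A and B. The points $m_k=(m_{1k},\dots,m_{r+1,k})$ lie on a hypersurface belonging to a family of dimension at most $K_r$. Each arm removes one dimension from this family. The surviving hypersurface has only one admissible parametrization, up to a linear change of variables. The same count shows that Assumption 2 is refutable when $K\ge K_r$.

With unlimited trials, the rank need not be known.

**Corollary 1.** Let Assumptions 1–3 hold, with $a_i$ bounded and the $w_k$ i.i.d. with a density. Consider all models of any finite rank whose loadings have a density and whose sensitivities are linearly independent. Within this class, the control moments and the law of $(m_{pk})_{p\ge1}$ across trials identify $r$. They also identify the population and each trial's loading, up to a common change of basis. Hence they identify the joint law of all potential mediators.

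### 4.5 Number of Trials Required

Put

$$K_r'=\tfrac12\left[\binom{2r+3}{r+1}-r^2-r-1\right]\ \ge\ \Big(1-\frac1{2r+4}\Big)K_r .$$

The inequality follows from $\binom{2r+3}{r+1}=\frac{2r+3}{r+2}\binom{2r+2}{r+1}$.

**Theorem 2.** Let $r\ge2$ and $r<K\le K_r-2$.

**(a)** Take any population with a density whose moments lie outside a certain proper algebraic set. For almost all loadings, there is another rank-$r$ model with the same $m_{pk}$ for $p\le r+1$ and a different covariance matrix of $(\tau_{i1},\dots,\tau_{iK})$.

**(b)** Suppose also that $K+1<K_r'$. There is a class of regular populations, dense in total variation among populations with a density, for which the other model can be chosen to have exactly the same distribution of $M$ in every arm.

For $K\le r$ the rank restriction is vacuous. Part (b) says that no use of raw data can improve the guarantee of Theorem 1 by more than a vanishing fraction as $r$ grows. The proof is in Appendix C.

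### 4.6 Trial-Level Conditional Independence

To study $Y$ we need an analogue of the restriction that CMMA places on direct effects.

**Assumption 4.** Trials are i.i.d. Each has an observed characteristic $H_k$ taking finitely many values, and $w_k$ has a density given $H_k$. All variables in Definition 1 and Assumption 2 are bounded, and

$$\mathbb E[\gamma_{ik}\mid\omega_i,w_k,H_k]=\mathbb E[\gamma_{ik}\mid\omega_i,H_k].$$

Direct effects may thus depend arbitrarily on the user's type. Fix a value $h$ of positive probability, and set $\beta_{i0}=Y_i^*+\mathbb E[\gamma_{ik}\mid\omega_i,H_k=h]$. Then $\mathbb E[y_{jk}\mid w_k=w,H_k=h]$ equals the polynomial

$$\Gamma_j(w)=\sum_{p=0}^P\mathbb E\big[\beta_{ip}(M_i^*+u_i^\top w)^{p+j}\big].\tag{1}$$

### 4.7 Identification of Mediator DRF

The observables are now the control distribution of $(M,Y)$ and the joint law, across trials, of $H_k$ and the treatment-arm distribution of $(M,Y)$.

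**Theorem 3.** Let Assumptions 1–4 hold. Suppose that $M_i^*$ has no atoms and $\mathbb P(u_i=0)=0$.

**(a)** The average indirect effect $\mathbb E_k[\mu_i(M_{ik})-\mu_i(M_i^*)]$ and the average direct effect $\mathbb E_k\gamma_{ik}$ of each trial are identified. So is $\bar\beta_P$.

**(b)** If $\operatorname{Cov}(a_i)$ is singular, the entire average DRF is identified. In the two-way model,

$$\bar\beta_p=\sum_{j=0}^{P-p}\frac{(-1)^j}{p!\,j!}\,\frac{d^{p+j}}{dt^{p+j}}\bigg[\sum_{l=0}^j\binom jl(-t)^{j-l}\Gamma_l(te)\bigg]_{t=0}.\tag{2}$$

**(c)** Suppose instead that $(a_i,Y_i^*,\beta_i)$ has a density bounded away from zero on some open set, that $P\ge2$, and that there are no direct effects. Then the identified set for $(\bar\beta_1,\dots,\bar\beta_{P-1})$ contains an open ball. This remains true if the loadings are known.

By Theorem 1, the condition in (b) can be checked from summary statistics. It says that some linear combination of treatments moves every user by the same affine function of the baseline. No actual trial needs to behave in this way.

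Wang et al. found no additional bias when their simulation violated relaxed sequential ignorability. That simulation has a linear DRF. Part (c) shows that for a cubic DRF, as in their application, the assumption cannot simply be dropped. The proof is in Appendix D.

## 5 Estimation

When trials are small, the loadings cannot be estimated consistently. We eliminate them through polynomial identities, in the spirit of functional differencing (Bonhomme 2012).

A product of $s$ moments of one arm has an unbiased estimator whenever the arm contains at least $s$ units: evaluate the factors on distinct units and average. These U-statistics are polynomials in the sums $\sum_iM_{ik}^p$ and $\sum_iY_{ik}M_{ik}^p$. The procedure therefore needs only a fixed number of summary statistics from each trial.

Give the variable $m_p$ weight $p$, and put $\Delta=(r+1)!$. Let $v(m)$ list the monomials of weighted degree at most $\Delta$, and identify a polynomial $G$ of that degree with its coefficient vector.

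Normalize $\mathbb E u_iu_i^\top=I$, which fixes $f$ up to an orthogonal change of variables. Consider the real polynomial maps $g=(g_1,\dots,g_{r+1})$ with $\deg g_p\le p$ and $\tilde g_2(0,w)=|w|^2$. Let $\Theta$ be any compact, orthogonally invariant set of such maps that has $f$ in its relative interior.

Appendix E constructs a polynomial $Q_g$ and a vector of polynomials $W_g$, of weighted degree at most $2\Delta$, such that

$$Q_g(g(w))\,w=W_g(g(w)).\tag{3}$$

Put $d=2P-1$, and let $\psi(w)$ list the monomials of degree at most $d$. Then $\Psi_g=Q_g^d\,\psi(W_g/Q_g)$ is a vector of polynomials in $m$.

**Algorithm 1.**

1. Estimate $S=\mathbb E[v(m_k)v(m_k)^\top]$ by averaging U-statistics over trials. Estimate $m_0$ from the pooled controls.
2. Minimize $|\hat SG|^2+|g(0)-\hat m_0|^2$ over $g\in\Theta$ and real unit vectors $G$ with $G\circ g=0$. Call the minimizing map $\hat f$.
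3. For $0\le j<P$, solve the following equation for $c_j$, with both sides replaced by averages of U-statistics, and set $\hat\Gamma_j=c_j^\top\psi$:
$$\mathbb E\big[1_{H_k=h}\Psi_{\hat f}(m_k)\Psi_{\hat f}(m_k)^\top\big]c_j=\mathbb E\big[1_{H_k=h}\Psi_{\hat f}(m_k)Q_{\hat f}(m_k)^d\,y_{jk}\big].$$
4. In the two-way model, return $\hat\beta$ from (2), using $\hat\Gamma_j$ and $\hat e=\nabla\hat f_1$.

**Theorem 4.** Let Assumptions 1–4 hold. Suppose every trial has a fixed number $n\ge8P\Delta$ of treated units and a fixed positive number of controls. As $K\to\infty$,

$$\min_{O\text{ orthogonal}}\|\hat f\circ O-f\|=O_p(K^{-1/2}).$$

In the two-way model, $\sqrt K(\hat\beta-\bar\beta)$ converges to a centered normal law.

## 6 Examples

**Rank one.** Suppose $\mathbb Eu_i\ne0$, and scale so that $\mathbb Eu_i=1$. Then $w_k$ is the ATE on $M$, and

$$\operatorname{Var}_k(M_{ik})=\operatorname{Var}(M_i^*)+2w_k\operatorname{Cov}(M_i^*,u_i)+w_k^2\operatorname{Var}(u_i).$$

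A plot of each arm's variance against its ATE is a parabola. Its quadratic term is the variance of the individual effects.

**Rank two.** Suppose again that $\mathbb Eu_i\neq0$. Completing the square gives $m_2=C(m_1)+s^2$, where $C$ is quadratic and $(m_1,s)$ are affine coordinates for $w$. The third moment takes the form $m_3=A+sB$, where $A$ and $B$ are polynomials in $(m_1,m_2)$ of weighted degrees at most $3$ and $2$. Every arm therefore satisfies

$$(m_3-A)^2=(m_2-C)B^2 .$$

This surface has $6+4+3=13=K_2$ parameters. Once it is known, $s=(m_3-A)/B$ gives the loading. For a Gaussian population $B=0$ and the sign of $s$ is lost, which shows why regularity is needed.

**Small ranks.** Theorems 1 and 2 give the following counts.

| Rank $r$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| Moments per arm | 3 | 4 | 5 | 6 |
| Trials that suffice | 13 | 57 | 231 | 893 |
| Trials that fail with these moments | 11 | 55 | 229 | 891 |
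| Trials that can fail with raw data | 11 | 55 | 219 | 841 |

For comparison, Wang et al. had three moments from each of 190 trials.

## 7 Conclusion

An archive of experiments carries information about individual effects that none of its members carries alone. Under a rank-$r$ model, $r+1$ moments per arm recover this information from nearly the smallest possible number of trials. They also show whether some combination of treatments identifies the average DRF without sequential ignorability.

The results have limits. Exact low rank is a substantive assumption, suited to continuous metrics, and the number of trials grows exponentially with the rank. We have not determined the exact threshold for raw data. Parts (b) and (c) of Theorem 3 leave out some populations, such as those supported on curved surfaces. We also make no claim about the finite-sample accuracy of Algorithm 1, which relies on high moments.

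## Appendix A. The Moment Hypersurface

Let $N_p=\binom{p+r}{r}$, the dimension of the space $\mathbb C[w]_{\le p}$ of polynomials of degree at most $p$. Put

$$D_q=\sum_{p=1}^qN_p=\binom{q+r+1}{r+1}-1.$$

Let $\mathcal F$ be the complex vector space of maps $g=(g_1,\dots,g_{r+1})$ with $\deg g_p\le p$. Its dimension is $D=D_{r+1}=K_r+r(r+1)$. Conditions (R1)–(R3) make sense for every $g\in\mathcal F$.

The moment vector of a population with a density is interior to the set of all moment vectors. Indeed, multiplying the density by $1+1_B\cdot(\text{a small polynomial})$, where $B$ is a ball of positive mass, realizes every small change in finitely many moments.

### Proof of Proposition 1

We count dimensions.

- For fixed $w\ne0$, the equation $\tilde g(0,w)=0$ imposes $r+1$ independent linear conditions on $g$. The direction of $w$ has $r-1$ parameters. So (R1) fails on a set of dimension at most $D-2$.
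- The equation $g(w)=g(0)$ also imposes $r+1$ conditions, while $w\ne0$ has $r$ parameters. Rank deficiency of $Dg(0)$ is a proper algebraic condition. So (R2) fails on a set of dimension at most $D-1$.
- For fixed $z\ne0$, the map $g\mapsto\partial_w\tilde g(z)$ is onto the $(r+1)\times r$ matrices. Those of rank less than $r$ have codimension two. The fibre dimension theorem gives (R3) for generic $g$.

For the two-way model, choose a basis in which the first coordinate of $u_i$ is $1$. Replace the moments by the mean and the central moments. This invertible, weighted-homogeneous substitution does not affect (R1)–(R3). The mean has coefficient $1$ on the first coordinate of $w$. The central moments are $r$ polynomials in the other $r-1$ coordinates, and their coefficients range over an open set. If $r=1$, regularity is immediate. Otherwise the three counts above apply to these $r$ polynomials. ∎

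Let $V_t$ be the space of polynomials in $m_1,\dots,m_{r+1}$ of weighted degree at most $t$.

**Lemma 1.** Let $f\in\mathcal F$ satisfy (R1) and (R2).

1. There is a constant $C$ with $|w|\le C\big(1+\sum_p|f_p(w)|^{1/p}\big)$ on $\mathbb C^r$.
2. There are polynomials $Q$ and $W=(W_1,\dots,W_r)$, real if $f$ is real, with $Q(f(0))=1$ and $Q(f(w))\,w=W(f(w))$.
3. The image $f(\mathbb C^r)$ is the zero set of an irreducible polynomial $F$ of weighted degree exactly $\Delta$. Hence $\{G\in V_\Delta:G\circ f=0\}=\mathbb CF$.

*Proof.* (1) By (R1) and compactness of the sphere, $\sum_p|\tilde f_p(0,w)|^{1/p}\ge c|w|$ for some $c>0$. The difference $f_p(w)-\tilde f_p(0,w)$ has degree less than $p$. The bound follows.

(2) By (R1) and the Nullstellensatz, the ideal generated by the forms $\tilde f_p(0,\cdot)$ contains every form of degree at least some $t_0$. So a polynomial of degree $t\ge t_0$ can be written as $\sum_ph_pf_p$ plus a polynomial of lower degree, with $\deg h_p\le t-p$. Induction on $t$ gives

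$$\mathbb C[w]_{\le t}\subset\sum_{|\alpha|<t_0}w^\alpha\,(V_t\circ f).\tag{4}$$

In particular, $\mathbb C[w]$ is a finite module over $\mathcal O=\mathbb C[f_1,\dots,f_{r+1}]$.

Let $\mathfrak m\subset\mathcal O$ be the ideal generated by the $f_p-f_p(0)$. By (R2), the ideal $\mathfrak m\,\mathbb C[w]$ has the origin as its only zero, and that zero is simple. It is therefore the maximal ideal of the origin, so $\mathbb C[w]=\mathcal O+\mathfrak m\,\mathbb C[w]$.

Apply Nakayama's lemma to the finite module $\mathbb C[w]/\mathcal O$. It gives an element $Q\circ f\in1+\mathfrak m$ such that

$$(Q\circ f)\,\mathbb C[w]\subset\mathcal O.\tag{5}$$

Applying (5) to the coordinate functions gives $W$. If $f$ is real, take real parts of the coefficients.

(3) The map $f$ is a finite morphism, so its image is closed, irreducible and of dimension $r$. It is thus the zero set of an irreducible polynomial $F$, of weighted degree $b$, say. The kernel of $G\mapsto G\circ f$ on $V_t$ is $F\,V_{t-b}$.

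The number of monomials of weighted degree exactly $t$ is the number of partitions of $t$ into parts of size at most $r+1$. This is asymptotic to $t^r/(r!\,\Delta)$. Consequently

$$\dim(V_t\circ f)=\dim V_t-\dim V_{t-b}\sim\frac b\Delta\cdot\frac{t^r}{r!}.$$

Since $V_t\circ f\subset\mathbb C[w]_{\le t}$ and $N_t\sim t^r/r!$, we get $b\le\Delta$. By (4) and (5), there is a constant $c$ with $(Q\circ f)\,\mathbb C[w]_{\le t}\subset V_{t+c}\circ f$ for all $t$. This gives $b\ge\Delta$. ∎

**Lemma 2.** Let $f$ be real and satisfy (R1) and (R2). Let $g$ be a real polynomial map in any number $r'$ of variables, with $\deg g_p\le p$, $F\circ g=0$ and $g(0)=f(0)$. Then $g=f\circ L$ for a real linear map $L$.

*Proof.* Since $Q(g(0))=1$, the rational map $L=(W\circ g)/(Q\circ g)$ is defined outside a proper algebraic subset of $\mathbb C^{r'}$, and $L(0)=0$.

Let $w'$ be a point where $L$ is defined. By Lemma 1(3), $g(w')=f(w)$ for some $w$. By Lemma 1(2), $w=L(w')$. Hence $f\circ L=g$ wherever $L$ is defined.

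Lemma 1(1) and the bounds $\deg g_p\le p$ now give $|L(w')|\le C'(1+|w'|)$. By Riemann's extension theorem, $L$ extends to an entire map. By Liouville's theorem it is affine. It has real coefficients and fixes the origin. ∎

## Appendix B. Proofs of Theorem 1 and Corollary 1

### Proof of Theorem 1

*Step 1: a family of hypersurfaces covering every competitor.* By the proof of Proposition 1, there is a nonempty Zariski-open set $\mathcal F^\circ\subset\mathcal F$ of regular maps. For $g\in\mathcal F^\circ$, let $F_g$ be the polynomial of Lemma 1(3). It spans the kernel of a matrix of constant rank whose entries are polynomial in $g$. So $g\mapsto[F_g]\in\mathbb P(V_\Delta)$ is a morphism. Let $\mathcal H$ be the Zariski closure of its image. It is an irreducible projective variety.

If $T$ is an affine map close to the identity, then $g\circ T\in\mathcal F^\circ$ and $[F_{g\circ T}]=[F_g]$. Distinct $T$ give distinct maps $g\circ T$, because $g$ is generically injective by Lemma 1(2). Every nonempty fibre therefore has dimension at least $r(r+1)$, and

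$$\dim\mathcal H\le D-r(r+1)=K_r.$$

Every $g\in\mathcal F$, however degenerate, satisfies $G\circ g=0$ for some $[G]\in\mathcal H$. To see this, approximate $g$ by maps $g_n\in\mathcal F^\circ$, scale each $F_{g_n}$ to unit norm, and pass to a convergent subsequence.

*Step 2: each arm removes a dimension.* The counting device is of the kind used by Sontag (2002). Define

$$\mathcal H_k=\{[G]\in\mathcal H\setminus\{[F]\}:\ G(f(w_l))=0\text{ for }0\le l\le k\}.$$

For any constant vector $c$, the map $f+c$ is regular. Step 1 and Lemma 1(3) then give $[F(\cdot-c)]\in\mathcal H$. For a suitable $c$, this polynomial does not vanish at $f(0)$. Since $\mathcal H$ is irreducible, $\dim\mathcal H_0\le K_r-1$.

Given $w_1,\dots,w_{k-1}$, choose one point $[G]$ in each irreducible component of $\mathcal H_{k-1}$. Each has $G\circ f\ne0$, by Lemma 1(3). For almost every real $w_k$, none of these finitely many polynomials vanishes at $w_k$. Then $\mathcal H_k$ meets every component in a proper closed subset.

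The exceptional sets are semialgebraic, hence measurable. By induction and Fubini's theorem, $\dim\mathcal H_k\le K_r-1-k$ for almost all loadings, where negative dimension means empty. Thus $\mathcal H_K$ is empty.

After removing another null set, we may also assume three things. First, $Q(f(w_k))\ne0$ for all $k$. Second, the $w_k$ span $\mathbb R^r$. Third, whenever $N_q\le K+1$, no nonzero polynomial of degree at most $q$ vanishes at all of $w_0,\dots,w_K$.

*Step 3: comparison with a competitor.* Choose a basis $u'$ among the variables $M_k'-M_0'$, and pad it with zeros to length $r$. Then $M_k'=M_0'+u'^\top w_k'$ with $w_0'=0$. Let $g\in\mathcal F$ be the moment map of $(M_0',u')$. By hypothesis, $g(w_k')=f(w_k)$ for all $k$.

By Step 1, some $[G]\in\mathcal H$ satisfies $G\circ g=0$. This $G$ vanishes at every $f(w_k)$, so $[G]=[F]$ by Step 2. Lemma 2 gives $g=f\circ L$.

Now $f(Lw_k')=f(w_k)$, and Lemma 1(2) gives $Lw_k'=w_k$. The $w_k$ span $\mathbb R^r$, so $L$ is invertible. Put $u''=L^{-\top}u'$. Then

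$$M_k'=M_0'+u''^\top w_k,$$

and the moment map of $(M_0',u'')$ is $g\circ L^{-1}=f$. The joint moments therefore agree up to order $r+1$. By (R1), $\mathbb Eu_iu_i^\top$ is nonsingular, so the common rank is $r$.

Finally, suppose the marginal moments agree up to order $q$, with $N_q\le K+1$. For $p\le q$, the polynomial $\mathbb E(M_0'+u''^\top w)^p-f_p(w)$ vanishes at $w_0,\dots,w_K$. It is therefore zero. ∎

Step 1 also proves refutability. In any moment array compatible with rank $r$, all $K+1$ points lie on one member of $\mathcal H$. Such arrays form a set of dimension at most $K_r+r(K+1)$, which is less than $(r+1)(K+1)$ when $K\ge K_r$.

### Proof of Corollary 1

Let an observationally equivalent model have rank $r'$, loadings $w_k'$ and moment polynomials $g_p$. Put $g=(g_1,\dots,g_{r+1})$. Then $g(0)=f(0)$, and $F(g(w_k'))=0$ almost surely. Since $w_k'$ has a density, $F\circ g=0$. Lemma 2 gives $g=f\circ L$.

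The quadratic part of $g_2$ is positive definite, so $L$ is injective. The observable $W(m_k)/Q(m_k)$ is almost surely defined. It equals $w_k$ in one model and $Lw_k'$ in the other. It has a density on $\mathbb R^r$, so $L$ is onto and $r'=r$.

For every $p$, equality of the observable laws gives $g_p(w_k')=f_p(Lw_k')$ almost surely, and hence $g_p=f_p\circ L$. After the change of basis, the two populations have the same moments of all orders. A bounded law is determined by its moments. ∎

## Appendix C. Proof of Theorem 2

*Step 1: deforming the loadings.* Put $A=K+1$. Let $q$ be the largest $p$ with $N_p<A$, capped at $r+1$ in part (a). We claim that

$$(q-r)A<D_q-r(r+1).\tag{6}$$

- For $q\le r$, this follows from $A>r+1$, $N_p\ge r+1$, $N_2>r+1$ and $r\ge2$.
- For $q=r+1$, it is the hypothesis $A<K_r$.
- For $q=r+2$, it is the hypothesis $A<K_r'$.
- Larger $q$ cannot occur, because $N_{r+3}=\frac{r+1}{r+3}\binom{2r+3}{r+1}>K_r'$.

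Consider the real polynomial map

$$(g_1,\dots,g_q,w_1',\dots,w_K')\mapsto\big(g_p(w_k')\big)_{p\le q,\ 0\le k\le K},\qquad w_0'=0.$$

Its domain has dimension $D_q+rK$ and its target has dimension $qA$. By (6), the difference exceeds $r^2$.

For $(f_1,\dots,f_q)$ outside a proper algebraic set, and for almost all loadings, the derivative at the true point has the largest rank attained anywhere. By the constant rank theorem, the fibre through that point is locally a manifold of dimension greater than $r^2$.

We may also assume that the $w_k$ are distinct and that evaluation at $w_0,\dots,w_K$ has full rank in every degree. If a nearby point of the fibre has $w_k'=Lw_k$ for all $k$, then $g_p=f_p\circ L^{-1}$ for $p\le q$. Such points form a set of dimension at most $r^2$. So there is a sequence of points of the fibre, converging to the true point, whose loadings are not a linear image of the true loadings.

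We also need the orders $q<p\le r+1$ in part (a), and $q<p\le K$ in part (b). For these, $N_p\ge A$, so evaluation is onto. We can therefore choose $g_p\to f_p$ with $g_p(w_k')=f_p(w_k)$.

*Step 2: part (a).* Far enough along the sequence, $(g_1,\dots,g_{r+1})$ is the moment map of a population with a density, by the observation at the start of Appendix A.

For any population with a density, the matrix $(\mathbb E\tau_{ik}\tau_{il})_{k,l}$ has column space $\{(\ell^\top w_k)_k:\ell\in\mathbb R^r\}$. These spaces differ between the two models, because the new loadings are not a linear image of the old. The mean effects agree, so the covariance matrices differ.

*Step 3: the class for part (b).* Take populations of the form

$$\rho=(1-\epsilon)\rho_0+\epsilon\,\mathcal N(0,\Sigma),$$

where $0<\epsilon<1$, $\rho_0$ is a smooth compactly supported density, and $\Sigma=\int aa^\top\rho_0(a)\,da$. These are dense among populations with a density.

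The moments of $\rho$ are an invertible triangular polynomial function of those of $\rho_0$. Multiplying $\rho_0$ by a polynomial close to $1$, we can therefore make $\rho$ regular and avoid the algebraic set of Step 1.

*Step 4: matching entire distributions.* Put $z_k=(1,w_k)$ and $z_k'=(1,w_k')$. For an integrable function $b$ on $\mathbb R^{r+1}$, let $\mathcal R_zb$ be the density of its image under $a\mapsto a^\top z$. All limits below are along the sequence of Step 1.

Define a symmetric matrix $\Sigma'$ by $\tilde g_2(z)=z^\top\Sigma'z$. Put $B=\Sigma'^{1/2}\Sigma^{-1/2}$, so that $B\to I$. Let $\rho_B$ be the image of $\rho$ under $B$, and let $f_p^B$ be its moment polynomials.

Since $z_k'^\top\Sigma'z_k'=z_k^\top\Sigma z_k$, the Gaussian components cancel in

$$\eta_k=\mathcal R_{z_k}\rho-\mathcal R_{z_k'}\rho_B .$$

Thus $\eta_k$ is smooth, is supported in a fixed interval, and tends uniformly to zero. Its integral is zero, and its moment of order $p$ is $(g_p-f_p^B)(w_k')$ for $1\le p<K$.

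Choose $\kappa$, a polynomial times a fixed smooth bump, with integral zero and with moment polynomials $g_p-f_p^B$ for $1\le p<K$. These polynomials tend to zero, so we can take $\kappa\to0$ uniformly. All moments of $\eta_k-\mathcal R_{z_k'}\kappa$ of order less than $K$ then vanish. Integrating $K$ times gives

$$\eta_k-\mathcal R_{z_k'}\kappa=\zeta_k^{(K)},$$

where $\zeta_k$ is supported in a fixed interval and tends to zero in $C^K$.

Let $\chi$ be a smooth compactly supported density on $\mathbb R^r$. For $a=(x,u)$, put $b_k(a)=\zeta_k(a^\top z_k')\chi(u)$. Then $\mathcal R_{z_k'}b_k=\zeta_k$.

The $z_k$ are pairwise nonproportional. For $l\ne k$ we can therefore choose bounded vectors $e_{kl}$ with $e_{kl}^\top z_k'=1$ and $e_{kl}^\top z_l'=0$. Set

$$h_k=\Big(\prod_{l\ne k}\partial_{e_{kl}}\Big)b_k .$$

The identity $\mathcal R_z(\partial_eb)=(e^\top z)(\mathcal R_zb)'$ shows that $\mathcal R_{z_l'}h_k$ equals $\zeta_k^{(K)}$ for $l=k$ and vanishes otherwise. Hence

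$$\rho'=\rho_B+\kappa+\sum_{k=0}^Kh_k$$

satisfies $\mathcal R_{z_k'}\rho'=\mathcal R_{z_k}\rho$ for every $k$.

The corrections tend uniformly to zero and are supported in a fixed compact set. On that set, the Gaussian component keeps $\rho_B$ bounded away from zero. So $\rho'$ is eventually a probability density. The covariance matrices of the effects differ as in Step 2. ∎

## Appendix D. Proof of Theorem 3

By Corollary 1, the population and the loadings are identified up to a change of basis. Fix a basis. The polynomials $\Gamma_j$ of (1) are then identified everywhere, because $w_k$ has a density given $H_k=h$.

We will use the following fact twice. Let $\alpha$ and $V$ be bounded random variables with $\mathbb P(V=0)=0$, and fix $p$. Then the numbers $\mathbb E[\alpha V^{p+j}]$, $j\ge0$, determine $\mathbb E\alpha$. Indeed, let $\nu(B)=\mathbb E[\alpha1_{V\in B}]$. These numbers are the moments of the compactly supported signed measure $t^p\nu(dt)$, so they determine it. They also determine $\nu$, which has no mass at zero.

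**(a)** The average indirect effect is $\Gamma_0(w_k)-\Gamma_0(0)$. Subtracting it from the ATE on $Y$ gives the average direct effect.

The part of $\Gamma_j$ of degree $P+j$ is $\mathbb E[\beta_{iP}(u_i^\top w)^{P+j}]$. By Fubini's theorem, $\mathbb P(u_i^\top w=0)=0$ for almost every $w$. The fact above then identifies $\bar\beta_P$.

**(b)** Since $\operatorname{Cov}(a_i)$ is singular and $M_i^*$ is not constant, there is $e\ne0$ with $u_i^\top e=c_0+c_1M_i^*$ almost surely. By (R1), $(c_0,c_1)\ne0$. Such a relation can be read from the identified population.

Suppose $c_1=0$, and scale $e$ so that $c_0=1$. By (1), the bracket in (2) equals

$$\mathbb E\big[(\beta_{i0}+\mu_i(M_i^*+t))(M_i^*)^j\big].$$

Its derivative of order $p+j\ge1$ at zero is $\mathbb E[\mu_i^{(p+j)}(M_i^*)(M_i^*)^j]$. Taylor's formula gives

$$p!\,\beta_{ip}=\mu_i^{(p)}(0)=\sum_{j=0}^{P-p}\mu_i^{(p+j)}(M_i^*)\frac{(-M_i^*)^j}{j!}.$$

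Taking expectations proves (2).

Suppose instead that $c_1\ne0$, and scale $e$ so that $c_1=1$. Put $V=M_i^*+c_0$, and write $\beta_{i0}+\mu_i(m)=\sum_{p=0}^P\alpha_{ip}(m+c_0)^p$. At the loading $te$, the mediator plus $c_0$ equals $(1+t)V$. Therefore

$$\sum_{l=0}^j\binom jlc_0^{j-l}\Gamma_l(te)=\sum_{p=0}^P(1+t)^{p+j}\,\mathbb E[\alpha_{ip}V^{p+j}].$$

Comparing powers of $1+t$ identifies every $\mathbb E[\alpha_{ip}V^{p+j}]$. The fact above identifies every $\mathbb E\alpha_{ip}$, and hence $\bar\beta_1,\dots,\bar\beta_P$.

**(c)** Here $\beta_{i0}=Y_i^*$. Write $a=(x,u)$, $\beta=(\beta_0,\dots,\beta_P)$ and $M=x+u^\top w$. Choose smooth compactly supported densities $b(a)$ and $\chi(\beta)$ whose product is supported in the given open set. Put

$$s_0=b-\operatorname{div}(ab),\qquad s_1=\partial_xb.$$

Then $\int s_0=1$ and $\int s_1=0$. For every $w$ and every smooth $\varphi$, integration by parts gives

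$$\int s_0\,\varphi(M)\,da=\int b\,[\varphi(M)+M\varphi'(M)]\,da=-\int s_1M\varphi(M)\,da.\tag{7}$$

For $1\le p<P$, define

$$\delta_p(a,\beta)=-s_0(a)\,\partial_{\beta_p}\chi(\beta)-s_1(a)\,\partial_{\beta_{p+1}}\chi(\beta).$$

Let $\Phi(m,y)$ be a smooth test function. Integrating by parts in $\beta$ gives

$$\iint\delta_p\,\Phi\Big(M,\sum_l\beta_lM^l\Big)\,d\beta\,da=\int(s_0+s_1M)\,\varphi(M)\,da,$$

where $\varphi(m)=m^p\int\chi(\beta)\,\partial_y\Phi(m,\sum_l\beta_lm^l)\,d\beta$. This is zero by (7).

For small $t_1,\dots,t_{P-1}$, adding $\sum_pt_p\delta_p$ to the true density gives another probability density. It has the same law of $(M,Y)$ at every loading. It also has the same law of $a$, because $\int\delta_p\,d\beta=0$. Finally, $\iint\beta_l\,\delta_p=1_{l=p}$, so $\bar\beta_p$ changes by $t_p$. ∎

## Appendix E. Proof of Theorem 4

*Step 1: construction of $Q_g$ and $W_g$.* The kernel of $G\mapsto G\circ g$ on $V_\Delta$ is nonzero for every $g$, by Step 1 of Appendix B. It is one-dimensional at $f$, and hence near $f$. Wherever it is one-dimensional and $g$ is real, it is spanned by a real unit vector $F_g$ that is locally a smooth function of $g$. Elsewhere, define the output of the algorithm arbitrarily.

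Let $\dot F^{pl}$ be the derivative of $F_g$ in the direction that adds the $l$-th coordinate $w^{(l)}$ of $w$ to $g_p$. Differentiating $F_g\circ g=0$ in this direction gives

$$\dot F^{pl}(g(w))+\partial_pF_g(g(w))\,w^{(l)}=0.$$

Thus (3) holds with

$$Q_g=\sum_p(\partial_pF_g)^2,\qquad W_{g,l}=-\sum_p\partial_pF_g\,\dot F^{pl}.$$

These polynomials have weighted degree at most $2\Delta$ and do not depend on the sign of $F_g$. For orthogonal $O$ they satisfy $Q_{g\circ O}=Q_g$ and $W_{g\circ O}=O^\top W_g$. Some $\partial_pF$ is nonzero and has weighted degree less than $\Delta$, so $Q_f\circ f\ne0$ by Lemma 1(3).

Every monomial estimated in Algorithm 1 has at most $4d\Delta+1\le8P\Delta$ factors. The required U-statistics therefore exist. They are bounded and i.i.d. across trials, so their averages satisfy a joint central limit theorem.

*Step 2: consistency.* For real $G$ we have $G^\top SG=\mathbb E\,G(f(w_k))^2$. Since $w_k$ has a density, $\ker S=\mathbb RF$.

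At a zero of the population criterion, therefore, $G=\pm F_f$, $F\circ g=0$ and $g(0)=f(0)$. Lemma 2 gives $g=f\circ L$, and the normalization forces $L$ to be orthogonal. The feasible set is compact and the criterion converges uniformly. So $\hat f$ converges in probability to the orthogonal orbit of $f$.

*Step 3: the derivative vanishes only along the orbit.* Suppose the derivative of $g\mapsto(SF_g,g(0))$ at $f$ vanishes in a real direction $\delta$ that preserves the normalization. Then $\delta(0)=0$, and the corresponding derivative of $F_g$ is a multiple of $F$. Differentiating $F_g\circ g=0$ gives

$$\nabla F(f(w))^\top\delta(w)=0.$$

We also have $\nabla F(f(w))^\top Df(w)=0$, and $\nabla F(f(w))\ne0$ for generic $w$. Hence $\det[Df,\delta]=0$ identically. After homogenizing, $\det[\partial_w\tilde f,\tilde\delta]=0$ on $\mathbb C^{r+1}$.

Wherever $\partial_w\tilde f$ has rank $r$, there is thus a unique $\xi$ with $\tilde\delta=\partial_w\tilde f\,\xi$. This $\xi$ is holomorphic and homogeneous of degree one. By (R3) and the extension theorem for analytic sets of codimension two, it is entire, and so it is linear.

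It follows that $\delta(w)=Df(w)(c+\Lambda w)$ with $c$ and $\Lambda$ real. The condition $\delta(0)=0$ and (R2) give $c=0$. The normalization gives $w^\top\Lambda w=0$, so $\Lambda$ is antisymmetric. Thus $\delta$ is tangent to the orbit.

*Step 4: limit distribution.* Choose a small slice through $f$ transversal to its orbit. The criterion is orthogonally invariant. With probability tending to one, we may therefore rotate $\hat f$ into the slice.

On the slice, $\hat f$ minimizes the squared norm of $(\hat SF_g,\ g(0)-\hat m_0)$. At the true values this vector vanishes, and by Step 3 its derivative is injective. The implicit function theorem, applied to the first-order condition, shows that $\hat f$ is a smooth function of $(\hat S,\hat m_0)$. This proves the first claim.

By (3), $\Psi_f(m_k)=Q_f(m_k)^d\psi(w_k)$. At $\hat f=f$, the population equation in step 3 of the algorithm reads

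$$\mathbb E\big[1_{H_k=h}Q_f(m_k)^{2d}\psi(w_k)\psi(w_k)^\top\big]c_j=\mathbb E\big[1_{H_k=h}Q_f(m_k)^{2d}\psi(w_k)\Gamma_j(w_k)\big].$$

The matrix is positive definite, because $Q_f\circ f\ne0$ and $w_k$ has a density. Since $\deg\Gamma_j\le P+j\le d$, the solution is the coefficient vector of $\Gamma_j$.

In the two-way model, $e=\mathbb E[u_iu_i^\top]e=\mathbb Eu_i=\nabla f_1$. By the equivariance in Step 1, rotating $\hat f$ does not change $\hat\beta$. Hence, with probability tending to one, $\hat\beta$ is a smooth function of averages of bounded i.i.d. vectors. By (2), this function equals $\bar\beta$ at their expectations. The delta method completes the proof. ∎
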